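# Necessary and Sufficient Conditions for Preserving the Polyak-Łojasiewicz-Kurdyka Exponent Under Difference-of-Moreau-Envelope Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=f-g$ be a difference-of-convex (DC) function on $\mathbb R^n$, and let $F_\lambda$ be its difference-of-Moreau-envelope (DME) smoothing. Sun showed that $F$, $F_\lambda$ and two potential functions have the same Polyak-Łojasiewicz-Kurdyka (PLK) exponents in $[1/2,1)$ when $\nabla g$ is locally Lipschitz and metrically regular and $f$ is continuous on its domain. We sharpen this theorem in the same range of exponents. The function $F_\lambda$ and the two potentials have the same exponents for all proper closed convex $f$ and $g$. They share them with $F$ whenever $\nabla g$ is locally Lipschitz. This condition is also necessary: if $n\ge2$ and $g$ is real-valued and strongly convex, the equivalence holds for every $f$ if and only if $\nabla g$ is locally Lipschitz. For such $g$, and for objectives satisfying the Bochnak-Łojasiewicz inequality, a weighted Hölder condition on $\nabla g$ determines exactly when exponent $\alpha$ for $F$ guarantees exponent $\beta\ge\alpha$ for $F_\lambda$. For any convex $g$ with $\nu$-Hölder gradient and $\nu>\alpha$, we obtain the sharp exponent $\alpha/\nu$. The equivalence also extends to certain pairs of nonsmooth components, provided that the PLK inequality for $F$ is measured by the distance between $\partial f(x)$ and $\partial g(x)$.

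**Keywords** Difference-of-Moreau-envelope smoothing · Polyak-Łojasiewicz-Kurdyka exponent · Difference-of-convex problems · Hölder continuity

**Mathematics Subject Classification** 90C26 · 49J52 · 90C25

## 1 Introduction

Many sparse recovery and learning models can be written as the DC problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\tag{1}$$
with $f$ and $g$ proper, closed and convex. Replacing each component by its Moreau envelope [6] gives the smooth problem
$$\min_{z\in\mathbb R^n}F_\lambda(z):=e_\lambda f(z)-e_\lambda g(z),\qquad\lambda>0.\tag{2}$$
Exact and inexact gradient methods for (2) were developed in [14, 16], and a higher-order version of the smoothing appears in [9]. Two potential functions are used in the analysis of DC algorithms [11, 14]:
$$H(x,y):=f(x)-\langle x,y\rangle+g^*(y),\qquad H_\lambda(x,z):=f(x)+\frac1{2\lambda}\|x-z\|^2-e_\lambda g(z).\tag{3}$$

Local convergence rates are governed by the PLK exponent of the function that the algorithm decreases [1, 2]. The available calculus of exponents [8, 10, 17] is usually applied to the original objective. It therefore matters whether the exponent of $F$ survives the smoothing.

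Liu, Pong and Takeda [11, Theorem 4.1] transferred the exponent $1/2$ from $F$ to $H$ when $\nabla g$ is globally Lipschitz. Yu, Li and Pong [17, Theorem 5.1] transferred exponents from $H$ back to $F$. The closest work is that of Sun [15, Theorems 4.1–4.4], who proved the cycle
$$F\ \Rightarrow\ H\ \Rightarrow\ F_\lambda\ \Rightarrow\ H_\lambda\ \Rightarrow\ F$$
for exponents in $[1/2,1)$. In general, the first step there requires $\nabla g$ to be locally Lipschitz and metrically regular at stationary points. The third requires $f$ to be continuous on its domain, unless the exponent is $1/2$. The fourth requires $g$ to be differentiable. It remained open which of these hypotheses are needed, and what happens to the exponent when they fail.

Our contributions, all for exponents in $[1/2,1)$, are as follows.

- The functions $F_\lambda$, $H$ and $H_\lambda$ have the same exponents at corresponding critical points, with no further assumption on $f$ or $g$ (Theorem 3.1).
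- The equivalence with $F$ needs neither metric regularity nor continuity of $f$. A locally Lipschitz $\nabla g$ suffices. With a DC form of the PLK inequality, it also holds for real-valued nonsmooth $g$ when $\nabla f$ is locally Lipschitz, or when each component is the sum of a locally $C^{1,1}$ function and a convex piecewise linear-quadratic function (Corollary 3.1).
- If $n\ge2$ and $g$ is real-valued and strongly convex, local Lipschitz continuity of $\nabla g$ is *necessary* for the equivalence to hold for every $f$ (Theorem 4.1). This fails for $n=1$.
- In the same setting we determine the exact loss of exponent for each fixed $g$, over all objectives satisfying the Bochnak-Łojasiewicz inequality (Theorem 4.2). This class contains all convex objectives and all objectives with semialgebraic $f$ and $g$.
- For any convex $g$ with $\nu$-Hölder gradient, an exponent $\alpha<\nu$ becomes $\alpha/\nu$ (Theorem 3.3). This value is attained, and for $\nu\le\alpha$ the function $F_\lambda$ may have no exponent at all (Example 5.1).

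Section 2 contains preliminaries. Section 3 proves the equivalence results, and Section 4 proves the converse and the exact criterion. Section 5 treats examples and a class of sparse regression models.

## 2 Notation and preliminaries

Throughout, $f$ and $g$ are proper, closed and convex, and $\lambda>0$ is fixed. In every statement about $F$ itself, $g$ is real-valued. We write $\partial$ for the limiting subdifferential [13] and set $\operatorname{dist}(0,\emptyset)=\infty$. A function is $C^{1,\nu}$ near a point if it is differentiable, with $\nu$-Hölder gradient, on a neighborhood of that point. The letters $c$ and $C$ denote positive constants that do not depend on the running point and may change between occurrences.

**Fact 2.1** (see [3, Chapter 12]). *Let $\phi$ be proper, closed and convex. Its Moreau envelope $e_\lambda\phi(z):=\min_x\{\phi(x)+\|x-z\|^2/(2\lambda)\}$ is convex and has a $1/\lambda$-Lipschitz gradient. The map $(x,p)\mapsto z=x+\lambda p$ is a homeomorphism from $\operatorname{gph}\partial\phi$ onto $\mathbb R^n$, and*
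$$e_\lambda\phi(z)=\phi(x)+\tfrac\lambda2\|p\|^2,\qquad\nabla e_\lambda\phi(z)=p.$$

**Definition 2.1.** A proper closed function $h$ has *(PLK) exponent* $\alpha\in[0,1)$ at $\bar u\in\operatorname{dom}h$ if there are $c,\eta>0$ such that
$$\operatorname{dist}(0,\partial h(u))\ge c\,(h(u)-h(\bar u))^\alpha\tag{4}$$
whenever $\|u-\bar u\|<\eta$ and $0<h(u)-h(\bar u)<\eta$. It is a *PLK function with exponent $\alpha$* if this holds at every point of $\operatorname{dom}\partial h$.

If $0\notin\partial h(\bar u)$, then $h$ has every exponent at $\bar u$, by outer semicontinuity of $\partial h$; see [10, Lemma 2.1]. Thus only critical points need attention.

A point $x$ is *stationary* for (1) if $\partial f(x)\cap\partial g(x)\ne\emptyset$. The corresponding residual is
$$d(x):=\inf\{\|p-y\|:p\in\partial f(x),\ y\in\partial g(x)\}.$$
For real-valued $g$ we have $\partial F(x)\subseteq\partial f(x)-\partial g(x)$, with equality if $g$ is differentiable near $x$ [13, Exercises 8.8 and 10.10]. Hence $d(x)\le\operatorname{dist}(0,\partial F(x))$.

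**Definition 2.2.** The function $F$ has *strong exponent* $\alpha$ at $\bar x\in\operatorname{dom}f$ if Definition 2.1 holds for $F$ with $d(x)$ on the left of (4).

A strong exponent is an exponent, and the two notions coincide if $g$ is differentiable near $\bar x$.

Our proofs take place on the set $\mathcal G:=\operatorname{gph}\partial f\times\operatorname{gph}\partial g$. For $q=(x,p,w,y)\in\mathcal G$, define
$$r(q):=\|x-w\|+\|p-y\|,\qquad V(q):=f(x)-g(w)-\langle y,x-w\rangle=H(x,y).$$
If $g$ is real-valued, the subgradient inequality gives
$$0\le V(q)-F(x)\le\langle y'-y,x-w\rangle\qquad\text{for all }y'\in\partial g(x).\tag{5}$$

We call $(\bar x,\bar y)$ a *stationary pair* if $\bar y\in\partial f(\bar x)\cap\partial g(\bar x)$. We then write
$$\bar q:=(\bar x,\bar y,\bar x,\bar y),\qquad\bar z:=\bar x+\lambda\bar y,\qquad\bar F:=f(\bar x)-g(\bar x).$$
Since $\langle\bar y,x-\bar x\rangle\le f(x)-f(\bar x)\le\langle p,x-\bar x\rangle$, and similarly for $g$, we have
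$$f(x)\to f(\bar x)\quad\text{and}\quad V(q)\to\bar F\qquad\text{as }q\to\bar q\text{ in }\mathcal G.\tag{6}$$

**Lemma 2.1.** *Let $\beta\in(0,1)$ and $0\in\partial h(\bar u)$. Suppose that $h(u)\to h(\bar u)$ as $(u,\xi)\to(\bar u,0)$ in $\operatorname{gph}\partial h$. Then $h$ has exponent $\beta$ at $\bar u$ if and only if $h(u)-h(\bar u)\le C\|\xi\|^{1/\beta}$ for all $(u,\xi)\in\operatorname{gph}\partial h$ near $(\bar u,0)$.*

*Proof.* Necessity follows from (4) and the continuity assumption. For sufficiency, the stated inequality handles subgradients of norm less than some $\delta>0$. Every other subgradient satisfies $\|\xi\|\ge\delta(h(u)-h(\bar u))^\beta$ when $0<h(u)-h(\bar u)<1$. ∎

The next estimate is related to [16, Lemma 4(iii)] and [15, Equation (27)]. Those results concern the case $x+\lambda p=w+\lambda y$, whereas we need arbitrary points of $\mathcal G$.

**Lemma 2.2.** *There is $C$, depending only on $\lambda$, such that for every $q=(x,p,w,y)\in\mathcal G$ and $z=x+\lambda p$,*
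$$\|\nabla F_\lambda(z)\|\le Cr(q),\qquad|F_\lambda(z)-V(q)|\le Cr(q)^2.$$

*Proof.* Put $z'=w+\lambda y$, so that $\|z-z'\|\le(1+\lambda)r(q)$. Fact 2.1 gives $\|\nabla F_\lambda(z)\|\le\|p-y\|+\|z-z'\|/\lambda$. It also gives
$$e_\lambda g(z)=g(w)+\tfrac\lambda2\|y\|^2+\langle y,z-z'\rangle+\theta,\qquad0\le\theta\le\frac{\|z-z'\|^2}{2\lambda}.$$
Subtracting this from $e_\lambda f(z)=f(x)+\frac\lambda2\|p\|^2$ yields $F_\lambda(z)=V(q)+\frac\lambda2\|p-y\|^2-\theta$. ∎

## 3 The Equivalence of the PLK Exponent Under Weaker Assumptions

We state the results first and prove them afterwards. The first theorem connects $F_\lambda$, $H$ and $H_\lambda$ without passing through $F$. The implication (ii)⇒(i) is [15, Theorem 4.2]. The implication (i)⇒(iii) was obtained in [15] for $f$ continuous on its domain, and for $\beta=1/2$.

**Theorem 3.1** (The envelope and the two potentials). *Let $(\bar x,\bar y)$ be a stationary pair and let $\beta\in[1/2,1)$. The following are equivalent:*

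(i) *$F_\lambda$ has exponent $\beta$ at $\bar z$;*

(ii) *$H$ has exponent $\beta$ at $(\bar x,\bar y)$;*

(iii) *$H_\lambda$ has exponent $\beta$ at $(\bar x,\bar z)$;*

(iv) *there is $C$ such that*
$$V(q)-\bar F\le C\,r(q)^{1/\beta}\qquad\text{for all }q\in\mathcal G\text{ near }\bar q.\tag{7}$$

*In particular, these properties do not depend on $\lambda$. If one of $F_\lambda,H,H_\lambda$ is a PLK function with exponent $\beta$, then all three are.*

The passage back to $F$ needs no differentiability. The argument is the compactness argument behind [17, Theorem 5.1], and we record it with the strong exponent as its conclusion.

**Theorem 3.2** (From $F_\lambda$ to $F$). *Let $g$ be real-valued, $\bar x\in\operatorname{dom}f$ and $\beta\in[1/2,1)$. Suppose that $F_\lambda$ has exponent $\beta$ at $\bar x+\lambda\bar y$ for every $\bar y\in\partial f(\bar x)\cap\partial g(\bar x)$. Then $F$ has strong exponent $\beta$ at $\bar x$.*

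Only the remaining direction requires regularity.

**Theorem 3.3** (From $F$ to $F_\lambda$). *Let $g$ be real-valued, let $(\bar x,\bar y)$ be a stationary pair, and let $1/2\le\alpha<\nu\le1$. Assume one of the following:*

(A1) *$g$ is $C^{1,\nu}$ near $\bar x$;*

(A2) *$f$ is $C^{1,\nu}$ near $\bar x$;*

(A3) *$f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ are $C^{1,\nu}$ near $\bar x$ and $f_1,g_1$ are proper convex piecewise linear-quadratic functions.*

*If $F$ has strong exponent $\alpha$ at $\bar x$, then $F_\lambda$ has exponent $\alpha/\nu$ at $\bar z$. Under (A1), the word "strong" may be omitted.*

Taking $\nu=1$ and combining the three theorems gives the following.

**Corollary 3.1.** *Let $g$ be real-valued and $\alpha\in[1/2,1)$. Suppose that at each stationary point one of (A1)–(A3) holds with $\nu=1$. Then $F$ has strong exponent $\alpha$ at every point of $\operatorname{dom}f$ if and only if $F_\lambda$, $H$ and $H_\lambda$ are PLK functions with exponent $\alpha$.*

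*In particular, if $g$ is differentiable with locally Lipschitz gradient and one of $F,F_\lambda,H,H_\lambda$ is a PLK function with exponent $\alpha$, then all four are.*

*Proof of Theorem 3.1.* We use repeatedly that $r^2\le r^{1/\beta}$ for $0\le r\le1$.

(ii)⇔(iv). We have $\partial H(x,y)=(\partial f(x)-y)\times(\partial g^*(y)-x)$. Hence the linear isomorphism
$$q\mapsto\big((x,y),\,(p-y,\ w-x)\big)$$
maps $\mathcal G$ onto $\operatorname{gph}\partial H$. The norm of the subgradient is comparable to $r(q)$, and $H(x,y)=V(q)$. Now apply (6) and Lemma 2.1.

(iii)⇔(iv). By Fact 2.1, the linear isomorphism
$$q\mapsto\Big((x,\ w+\lambda y),\ \big(p-y+\tfrac{x-w}\lambda,\ \tfrac{w-x}\lambda\big)\Big)$$
maps $\mathcal G$ onto $\operatorname{gph}\partial H_\lambda$. The norm of the subgradient is again comparable to $r(q)$. Moreover,
$$H_\lambda(x,w+\lambda y)=V(q)+\frac1{2\lambda}\|x-w\|^2.$$
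The equivalence follows from (6) and Lemma 2.1.

(i)⇒(iv). Lemma 2.2 at $\bar q$ gives $F_\lambda(\bar z)=\bar F$ and $\nabla F_\lambda(\bar z)=0$. For $q$ near $\bar q$ and $z=x+\lambda p$, Lemmas 2.1 and 2.2 give
$$V(q)-\bar F\le C\|\nabla F_\lambda(z)\|^{1/\beta}+Cr(q)^2\le Cr(q)^{1/\beta}.$$

(iv)⇒(i). For $z$ near $\bar z$, Fact 2.1 provides $q\in\mathcal G$ near $\bar q$ with $z=x+\lambda p=w+\lambda y$. Then $\nabla F_\lambda(z)=p-y$ and $r(q)=(1+\lambda)\|\nabla F_\lambda(z)\|$. By Lemma 2.2 and (7), $F_\lambda(z)-\bar F\le C\|\nabla F_\lambda(z)\|^{1/\beta}$.

These formulas also show that the critical points of each of the three functions correspond exactly to the stationary pairs. This proves the last assertion. ∎

*Proof of Theorem 3.2.* Suppose that the conclusion fails. Then there are $x_k\to\bar x$, $p_k\in\partial f(x_k)$ and $y_k\in\partial g(x_k)$ with
$$0<F(x_k)-F(\bar x)\to0,\qquad\|p_k-y_k\|=o\big((F(x_k)-F(\bar x))^\beta\big).$$
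Since $\partial g$ is locally bounded, we may assume that $y_k\to\bar y$. Then $p_k\to\bar y$, so $(\bar x,\bar y)$ is a stationary pair. The points $q_k=(x_k,p_k,x_k,y_k)$ tend to $\bar q$ and satisfy $V(q_k)=F(x_k)$. This contradicts (7), which holds by Theorem 3.1. ∎

*Proof of Theorem 3.3.* Let $q\in\mathcal G$ be near $\bar q$ and write $r=r(q)$. We claim that there is a point
$$q'=(x',p',x',y')\in\mathcal G\qquad\text{with}\qquad\|q'-q\|\le Cr^\nu.\tag{8}$$
Under (A1), take $q'=(x,p,x,\nabla g(x))$. Under (A2), take $q'=(w,\nabla f(w),w,y)$.

Under (A3) we use Robinson's argument for polyhedral multifunctions [12]. The set $\operatorname{gph}\partial f_1\times\operatorname{gph}\partial g_1$ is a finite union of polyhedra [13, Proposition 12.30], and it contains
$$q_1:=(x,\ p-\nabla f_0(x),\ w,\ y-\nabla g_0(w)).$$
Let $\bar q_1$ be the point obtained in this way from $\bar q$. If $q$ is close enough to $\bar q$, each of these polyhedra that contains $q_1$ also contains $\bar q_1$. It therefore meets the subspace $\{x=w\}$. Hoffman's error bound [7] gives a point $(x',p_1',x',y_1')$ of that polyhedron within distance $C\|x-w\|$ of $q_1$. Setting $p'=p_1'+\nabla f_0(x')$ and $y'=y_1'+\nabla g_0(x')$ proves (8).

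By (8), we have $d(x')\le r(q')\le Cr^\nu$, and $q'\to\bar q$ as $q\to\bar q$. Also $V(q')=F(x')$. The strong exponent and (6) now give
$$V(q')-\bar F\le Cr^{\nu/\alpha}.$$
Put $z=x+\lambda p$ and $z'=x'+\lambda p'$. Lemma 2.2 and the Lipschitz continuity of $\nabla F_\lambda$ yield
$$|F_\lambda(z')-F_\lambda(z)|\le\|\nabla F_\lambda(z)\|\,\|z'-z\|+C\|z'-z\|^2\le Cr^{2\nu}.$$
Applying Lemma 2.2 at both $q$ and $q'$, we get $V(q)\le V(q')+Cr^{2\nu}$. Since $2\nu\ge\nu/\alpha$, inequality (7) holds with $\beta=\alpha/\nu$. ∎

**Remark 3.1.** The strong exponent is needed under (A2) and (A3). For $f(x)=x_1^4$ and $g(x)=|x_2|$ on $\mathbb R^2$, we have $\operatorname{dist}(0,\partial F)\ge1$ everywhere, so $F$ has every exponent. However, the points $q=((t,0),(4t^3,0),(t,0),0)$ satisfy $V(q)=t^4$ and $r(q)=4|t|^3$. Thus $F_\lambda$ has no exponent below $3/4$ at the origin.

## 4 Necessary and Sufficient Conditions on the Concave Part

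We now fix $g$ and ask what it guarantees for all $f$. The first result is a converse to the last assertion of Corollary 3.1.

**Theorem 4.1** (Characterization of the equivalence). *Let $n\ge2$, let $g:\mathbb R^n\to\mathbb R$ be strongly convex, and let $\alpha\in[1/2,1)$. The following are equivalent:*

(i) *for every proper closed convex $f$, the function $F$ is a PLK function with exponent $\alpha$ if and only if $F_\lambda$ is;*

(ii) *$g$ is differentiable and $\nabla g$ is locally Lipschitz.*

This theorem comes from a finer one, which measures the loss of exponent. We say that $F$ satisfies the *Bochnak-Łojasiewicz (BL) inequality* at $\bar x$ if there are $C,\eta>0$ such that
$$F(x)-F(\bar x)\le C\|x-\bar x\|\operatorname{dist}(0,\partial F(x))$$
whenever $\|x-\bar x\|<\eta$ and $0<F(x)-F(\bar x)<\eta$. It holds with $C=1$ if $F$ is convex. It also holds if $f$ and $g$ are semialgebraic (Lemma 4.2 below).

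**Theorem 4.2** (The exact loss of exponent). *Let $n\ge2$, let $g:\mathbb R^n\to\mathbb R$ be strongly convex, and let $\bar x\in\mathbb R^n$. Let $1/2\le\alpha\le\beta<1$ and put $\gamma:=(\beta-\alpha)/(1-\alpha)$. The following are equivalent:*

(a) *Whenever $f$ is proper, closed, convex and finite at $\bar x$, and $F$ has exponent $\alpha$ and satisfies the BL inequality at $\bar x$, the function $F_\lambda$ has exponent $\beta$ at $\bar x+\lambda\bar y$ for every $\bar y\in\partial f(\bar x)\cap\partial g(\bar x)$.*

(b) *Statement (a) holds for those $f$ for which, in addition, $F$ is locally $C^{1,1}$ on $\mathbb R^n$, is minimized at $\bar x$, and satisfies $\|\nabla F\|\ge c(F-F(\bar x))^\alpha$ on all of $\mathbb R^n$.*

(c) *The function $g$ is differentiable near $\bar x$, and there is $C$ such that, for all distinct $x,w$ near $\bar x$,*
$$\|\nabla g(x)-\nabla g(w)\|\le C\left(\|x-w\|^{\alpha/\beta}+\frac{\|x-w\|}{(\|x-\bar x\|+\|w-\bar x\|)^{\gamma}}\right).\tag{9}$$

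*The implication (c)⇒(a) holds for every $n\ge1$ and every real-valued convex $g$.*

The main step is to construct one objective that detects infinitely many irregular points of $\nabla g$. Its gradients at these points are prescribed, and their directions are arbitrary. We achieve this by twisting a linear function inside a sequence of disjoint balls.

**Lemma 4.1.** *Let $n\ge2$, $\sigma>0$, $\alpha\in[1/2,1)$ and $m:=1/(1-\alpha)$. Let $x_k$ and $v_k$ be nonzero vectors with $x_k\to0$ and $\|v_k\|=o(\|x_k\|^{m-1})$. Then there are $c>0$ and a locally $C^{1,1}$ function $h:\mathbb R^n\to[0,\infty)$ with $h(0)=0$ such that:*

(i) *$h+\frac\sigma2\|\cdot\|^2$ is convex;*

(ii) *$\|\nabla h(x)\|\ge c\,h(x)^\alpha$ and $\|x\|\,\|\nabla h(x)\|\ge c\,h(x)$ for all $x$;*

(iii) *along a subsequence, $\nabla h(x_k)=v_k$ and $h(x_k)\ge c\|v_k\|^{1/\alpha}$.*

*Proof.* Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near the origin and has compact support in the open unit ball. For a skew-symmetric matrix $A$ with $\|A\|\le\pi$, set
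$$T_A(\xi):=\exp(\chi(\xi)A)\,\xi.$$
This map preserves the norm, so it is a diffeomorphism with inverse $T_{-A}$. It is the identity outside the support of $\chi$. By compactness, its first and second derivatives are bounded uniformly in $A$, and so are those of its inverse. Hence there are $K\ge1$ and $\eta_0>0$, depending only on $\chi$, with the following property. For every such $A$, every unit vector $e$ and every $|\eta|\le\eta_0$, the function $\phi(\xi)=\langle e,T_A(\xi)\rangle+\eta\chi(\xi)$ satisfies
$$K^{-1}\le\|\nabla\phi\|\le K,\qquad\|\nabla^2\phi\|\le K.$$

Put
$$\varepsilon:=\frac\sigma{3K^m},\qquad t_k:=\Big(\frac{\|v_k\|}\varepsilon\Big)^{1/(m-1)},\qquad\rho_k:=\frac{\|x_k\|}2.$$
Then $t_k=o(\rho_k)$. Pass to a subsequence along which $x_k/\|x_k\|$ converges. Since $n\ge2$, there is a unit vector $e$ orthogonal to the limit. Then
$$\eta_k:=\frac{t_k-\langle e,x_k\rangle}{\rho_k}\to0.$$
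After a further extraction, $|\eta_k|\le\eta_0$, $\|x_k\|\le1/2$ and $\|x_{k+1}\|\le\|x_k\|/4$. The closed balls $B_k$ with center $x_k$ and radius $\rho_k$ are then disjoint. They lie in the punctured unit ball and accumulate only at the origin.

Choose skew-symmetric $A_k$ with $\|A_k\|\le\pi$ and $\exp(A_k)v_k=\|v_k\|e$. Let $\phi_k$ be the function $\phi$ corresponding to $(A_k,e,\eta_k)$, and define
$$\Phi(x):=\begin{cases}\langle e,x_k\rangle+\rho_k\,\phi_k\big((x-x_k)/\rho_k\big),&x\in B_k,\\ \langle e,x\rangle,&x\notin\bigcup_kB_k.\end{cases}$$
The two formulas agree near the boundary of $B_k$, and they differ by $O(\rho_k)$ inside it. Thus $\Phi$ is smooth away from the origin and continuous at the origin. For $x\ne0$,
$$K^{-1}\le\|\nabla\Phi(x)\|\le K,\qquad|\Phi(x)|\le K\|x\|,\qquad\|\nabla^2\Phi(x)\|\le\frac{3K}{\|x\|}.\tag{10}$$
The second bound follows from the first by integration along rays. The third uses $\|x\|\le3\rho_k$ on $B_k$. Moreover, $\nabla^2\Phi=0$ outside the unit ball, and
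$$\Phi(x_k)=t_k,\qquad\nabla\Phi(x_k)=\exp(A_k)^Te=\frac{v_k}{\|v_k\|}.$$

Now let $h:=\frac\varepsilon m|\Phi|^m$. Since $m\ge2$, this function is $C^1$ on $\mathbb R^n$, with $\nabla h(0)=0$, and $C^2$ away from the origin. There,
$$\nabla^2h=\varepsilon(m-1)|\Phi|^{m-2}\,\nabla\Phi\nabla\Phi^T+\varepsilon|\Phi|^{m-2}\Phi\,\nabla^2\Phi,$$
where $|\Phi|^0:=1$. The first term is positive semidefinite and bounded on bounded sets. The second vanishes outside the unit ball. Inside it, (10) bounds its norm by $3\varepsilon K^m\|x\|^{m-2}\le\sigma$. This proves (i), and the Lipschitz continuity of $\nabla h$ on bounded sets, along segments that avoid the origin. Both properties extend to all segments by continuity, because $n\ge2$.

By (10), $\|\nabla h\|\ge\varepsilon K^{-1}|\Phi|^{m-1}$. Together with $m-1=m\alpha$ and $|\Phi(x)|\le K\|x\|$, this gives (ii). Finally, $\nabla h(x_k)=\varepsilon t_k^{m-1}v_k/\|v_k\|=v_k$ and $h(x_k)=\frac\varepsilon m(\|v_k\|/\varepsilon)^{1/\alpha}$, which is (iii). ∎

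*Proof of Theorem 4.2.* The implication (a)⇒(b) is trivial.

**(c)⇒(a).** Let $(\bar x,\bar y)$ be a stationary pair and let $q\in\mathcal G$ be near $\bar q$. Put
$$r:=r(q),\qquad s:=\|\nabla g(x)-\nabla g(w)\|,\qquad\rho:=\|x-\bar x\|+\|w-\bar x\|,$$
and $M(t):=\min\{t^{1/\alpha},\rho t\}$. We may assume that $r,s\le1$. We first show that
$$M(s)\le Cr^{1/\beta}.\tag{11}$$
By (9), either $s\le Cr^{\alpha/\beta}$ or $s\rho^\gamma\le Cr$. In the first case (11) is immediate. In the second, take $\theta=\gamma/\beta\in[0,1)$. Since $(1-\theta)/\alpha+\theta=1/\beta$,
$$M(s)\le s^{(1-\theta)/\alpha}(\rho s)^\theta=(s\rho^\gamma)^{1/\beta}\le Cr^{1/\beta}.$$

Next, $\operatorname{dist}(0,\partial F(x))\le\|p-\nabla g(x)\|\le r+s$. In view of (6), the PLK and BL inequalities give
$$F(x)-\bar F\le CM(r+s)\le C\big(M(r)+M(s)\big)\le Cr^{1/\beta}.$$
By (5), $V(q)-F(x)\le s\|x-w\|$. If $s\le r$, this is at most $r^2$. If $s>r$, it is at most $\min\{s^2,\rho s\}\le M(s)$. Hence (7) holds, and Theorem 3.1 gives (a).

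**(b)⇒(c).** Translate so that $\bar x=0$. Let $m=1/(1-\alpha)$, and choose $\sigma>0$ so that $g-\frac\sigma2\|\cdot\|^2$ is convex.

*Step 1: small increments of $\partial g$.* We claim that there is $\delta\in(0,1)$ such that, whenever $\|x\|,\|x'\|<\delta$, $y\in\partial g(x)$ and $y'\in\partial g(x')$,
$$\|y-y'\|\le\delta\|x\|^{m-1}\quad\Longrightarrow\quad\|y-y'\|\le\delta^{-1}\|x-x'\|^{\alpha/\beta}.\tag{12}$$
Otherwise there are $x_k,x_k'\to0$, $y_k\in\partial g(x_k)$ and $y_k'\in\partial g(x_k')$ such that $v_k:=y_k'-y_k$ satisfies
$$k\|x_k-x_k'\|^{\alpha/\beta}<\|v_k\|\le\frac{\|x_k\|^{m-1}}k.$$
In particular, $v_k\ne0$ and $x_k\ne0$. Along a subsequence, $y_k$ and $y_k'$ converge to some $\bar y\in\partial g(0)$.

Take $h$ from Lemma 4.1 and put $f:=g+h$. Then $f$ is convex and $F=h$ belongs to the class in (b). Since $\partial f=\partial g+\nabla h$, the pair $(0,\bar y)$ is stationary, with $\bar F=0$. Along the subsequence of Lemma 4.1(iii), we have $y_k'=y_k+\nabla h(x_k)\in\partial f(x_k)$. Thus
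$$q_k:=(x_k,y_k',x_k',y_k')\in\mathcal G,\qquad q_k\to\bar q,\qquad r(q_k)=\|x_k-x_k'\|.$$
By (5),
$$V(q_k)\ge h(x_k)\ge c\|v_k\|^{1/\alpha}>c\,k^{1/\alpha}\,r(q_k)^{1/\beta}.$$
So (7) fails. By Theorem 3.1 this contradicts (b), and the claim follows.

*Step 2: an estimate away from the origin.* Let $0<\|x\|<\delta$. If the convex set $\partial g(x)$ were not a singleton, it would contain distinct points arbitrarily close to each other. This contradicts (12) with $x'=x$. Hence $g$ is continuously differentiable on the punctured ball of radius $\delta$.

Let $\varrho>0$, and suppose that a segment $[x,w]$ lies in $\{u:\varrho\le\|u\|<\delta\}$. Put $\tau:=\delta\varrho^{m-1}$. Starting from $x$, cut the segment each time $\nabla g$ first reaches distance $\tau$ from its value at the preceding cut. By (12), every complete piece has length at least $(\delta\tau)^{\beta/\alpha}$. So there are at most $\|x-w\|(\delta\tau)^{-\beta/\alpha}$ complete pieces, and each contributes $\tau$ to the change in $\nabla g$. By (12) again, the remaining piece contributes at most $\delta^{-1}\|x-w\|^{\alpha/\beta}$. Since $(m-1)(\beta/\alpha-1)=\gamma$, we obtain
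$$\|\nabla g(x)-\nabla g(w)\|\le C\big(\|x-w\|^{\alpha/\beta}+\varrho^{-\gamma}\|x-w\|\big),\tag{13}$$
with $C$ independent of $\varrho$.

*Step 3: the origin.* We have $0<1-\gamma\le\alpha/\beta$, because $1-\gamma=(1-\beta)/(1-\alpha)$ and $\beta(1-\beta)\le\alpha(1-\alpha)$. Let $0<R<\delta$. As $n\ge2$, any two points of the shell $\{R/2\le\|u\|\le R\}$ can be joined inside it by two radial segments and two chords of the outer sphere, each chord subtending an angle of at most $\pi/2$. By (13), the oscillation of $\nabla g$ on the shell is at most $CR^{1-\gamma}$.

Summing over dyadic shells shows that $\nabla g$ has a limit at the origin. The mean value theorem along rays then shows that $g$ is differentiable there, and
$$\|\nabla g(x)-\nabla g(0)\|\le C\|x\|^{1-\gamma}\qquad(\|x\|<\delta).\tag{14}$$

Finally, take distinct $x,w$ of norm less than $\delta$, and put $\rho=\|x\|+\|w\|$. If $\|x-w\|\le\rho/4$, then (13) applies with $\varrho=\rho/4$ and gives (9). Otherwise (14) gives
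$$\|\nabla g(x)-\nabla g(w)\|\le C\rho^{1-\gamma}\le4C\rho^{-\gamma}\|x-w\|,$$
which again gives (9). ∎

*Proof of Theorem 4.1.* Corollary 3.1 gives (ii)⇒(i). Assume (i) and fix $\bar x$. Every objective in Theorem 4.2(b) is a PLK function with exponent $\alpha$, because all of its critical points are global minimizers. Hence (b) holds with $\beta=\alpha$. In this case $\gamma=0$, and (c) says that $\nabla g$ exists and is Lipschitz near $\bar x$. ∎

For completeness we verify the BL inequality for semialgebraic data. The inequality goes back to [5] for analytic functions, and the curve selection proof is standard.

**Lemma 4.2.** *If $f$ and $g$ are semialgebraic and $g$ is real-valued, then $F$ satisfies the BL inequality at every $\bar x\in\operatorname{dom}f$.*

*Proof.* If not, then $(\bar x,0,0)$ lies in the closure of the semialgebraic set
$$\{(x,a,\epsilon):a=F(x)-F(\bar x)>0,\ \|x-\bar x\|\,d(x)<\epsilon a\}.$$
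The Nash curve selection lemma [4, Proposition 8.1.13] gives an analytic semialgebraic arc $(x(t),a(t),\epsilon(t))$ that starts at $(\bar x,0,0)$ and lies in this set for small $t>0$.

The semialgebraic functions $f\circ x$ and $g\circ x$ are differentiable for small $t>0$. For $p\in\partial f(x(t))$, the function $\tau\mapsto f(x(\tau))-\langle p,x(\tau)\rangle$ is minimized at $t$. Thus $(f\circ x)'(t)=\langle p,x'(t)\rangle$, and likewise for $g$. It follows that $a'(t)\le d(x(t))\|x'(t)\|$, and so
$$\frac{t\,a'(t)}{a(t)}\le\epsilon(t)\,\frac{t\,\|x'(t)\|}{\|x(t)-\bar x\|}.$$
As $t\downarrow0$, the two fractions tend to the orders of vanishing of $a$ and $x-\bar x$, which are positive integers. This contradicts $\epsilon(t)\to0$. ∎

**Remark 4.1** (Strong convexity). Adding $\frac\sigma2\|\cdot\|^2$ to both components does not change $F$ or the validity of (9). It does not change the validity of (7) either. Indeed, under $q\mapsto(x,p+\sigma x,w,y+\sigma w)$, the residual $r$ changes by a bounded factor and $V$ increases by $\frac\sigma2\|x-w\|^2$. For a merely convex $g$, Theorems 4.1 and 4.2 therefore apply to $g+\frac\sigma2\|\cdot\|^2$, for any $\sigma>0$.

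**Remark 4.2** (Dimension one). Theorem 4.1 is false for $n=1$: the nonsmooth function $g(x)=|x|+x^2/2$ satisfies (i). By Theorems 3.2 and 3.3 and symmetry, it suffices to verify (7) with $\beta=\alpha$ at stationary pairs $(0,\bar y)$ with $\bar y\ge0$, given that $F$ has exponent $\alpha$ at $0$. Near $\bar q$ we have $w\ge0$.

- If $x,w>0$, then $\operatorname{dist}(0,\partial F(x))\le r(q)$ and $V(q)=F(x)+(x-w)^2/2$, so (7) follows.
- Otherwise $|x|,w\le r(q)$, and convexity of $f$ gives $V(q)-\bar F\le(p-y)x+w^2/2\le2r(q)^2$.

## 5 Deducing PLK Exponents for Specific Examples

### 5.1 The loss of exponent for Hölder gradients

In this subsection $\alpha\in[1/2,1)$, $m=1/(1-\alpha)$ and $0<\nu<1$. The stationary pair under consideration is $(0,0)$.

**Example 5.1** (Theorem 3.3 is sharp). Let $\varphi\ge0$ be a convex $C^1$ function on $\mathbb R$ with $\varphi(0)=0$. On $\mathbb R^2$, define
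$$g(x)=\frac{|x_2|^{1+\nu}}{1+\nu},\qquad F(x)=\frac1m\max\{x_2+\varphi(x_1),0\}^m,\qquad f=g+F.$$
All three functions are convex and $C^1$, the gradient of $g$ is $\nu$-Hölder, and $\|\nabla F\|\ge(mF)^\alpha$ everywhere. For small $t>0$, write $\varphi=\varphi(t)$ and $\varphi'=\varphi'(t)$, and take
$$x=(t,0),\qquad p=\varphi^{m-1}(\varphi',1),\qquad w=(t,\varphi^{(m-1)/\nu}),\qquad y=(0,\varphi^{m-1}).$$
Then $q\in\mathcal G$, and
$$V(q)\ge\frac{\varphi^m}m,\qquad r(q)=\varphi^{(m-1)/\nu}+\varphi^{m-1}\varphi'.$$

For $\varphi(t)=t^{2k}$, inequality (7) forces
$$\beta\ge\min\Big\{\frac\alpha\nu,\ 1-\frac{1-\alpha}{2k}\Big\}.$$
If $\alpha<\nu$ and $k$ is large, the least exponent of $F_\lambda$ at the origin is therefore exactly $\alpha/\nu$.

If $\nu\le\alpha$, choose $\varphi(t)=e^{-1/t^2}$ near zero. Then $r(q)\le Ct^{-3}\varphi^m$, so (7) fails for every $\beta<1$. Thus $F_\lambda$ has no PLK exponent at the origin.

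**Example 5.2** (The Hölder exponent does not determine the loss). Let $g(x)=\|x\|^{1+\nu}/(1+\nu)$. The standard estimate
$$\|\nabla g(x)-\nabla g(w)\|\le C(\|x\|+\|w\|)^{\nu-1}\|x-w\|$$
shows that (9) holds at the origin with $\gamma=1-\nu$. By Theorem 4.2, if $F$ has exponent $\alpha$ and satisfies the BL inequality at the origin, then $F_\lambda$ has exponent
$$\beta=1-\nu(1-\alpha)$$
there. This is less than $1$ even when $\nu\le\alpha$, in contrast with Example 5.1.

The value is attained by $F=\|\cdot\|^m/m$. For a unit vector $e$, take $x=te$, $p=y=(t^\nu+t^{m-1})e$ and $w=(t^\nu+t^{m-1})^{1/\nu}e$. Then $V(q)\ge t^m/m$ and $r(q)=O(t^{m-\nu})$, so (7) forces $\beta\ge1-\nu/m$.

### 5.2 Sparse regression with a nonsmooth concave part

The next result covers least squares and logistic losses combined with the capped $\ell_1$ or truncated $\ell_1$ regularizer. The equivalence in [15] does not apply to these models, because $g$ is not differentiable.

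**Theorem 5.1.** *Let $f(x)=\ell(Ax)+P(x)$, where $\ell$ is a real-valued $C^2$ function with positive definite Hessian, $A$ is any matrix, and $P$ is a proper convex polyhedral function. Let $g$ be the maximum of finitely many affine functions. Then $F_\lambda$, $H$ and $H_\lambda$ are PLK functions with exponent $1/2$.*

*Proof.* Condition (A3) holds with $\nu=1$. By Corollary 3.1, it suffices to prove that $F$ has strong exponent $1/2$ at each $\bar x\in\operatorname{dom}f$.

Write $g=\max_ig_i$ with $g_i$ affine. For $x$ near $\bar x$, the set $I$ of indices active at $x$ is contained in the set of those active at $\bar x$. Let $L_I$ be the affine subspace on which the $g_i$, $i\in I$, coincide. Fix $j\in I$ and put $\psi_I:=f-g_j+\delta_{L_I}$, where $\delta_{L_I}$ is the indicator function. Then $\psi_I=F$ at both $x$ and $\bar x$.

For $y\in\partial g(x)$, the vector $\nabla g_j-y$ is normal to $L_I$. Hence $\partial f(x)-\partial g(x)\subseteq\partial\psi_I(x)$, and $d(x)\ge\operatorname{dist}(0,\partial\psi_I(x))$. There are finitely many sets $I$. It remains to show that a function $\psi=\ell\circ A+Q$, with $Q$ proper convex polyhedral, has exponent $1/2$ at $\bar x$.

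This is known [10], and we recall the argument. We may assume that $\bar x$ minimizes $\psi$. Then
$$Q_0(x):=Q(x)-Q(\bar x)+\langle\nabla\ell(A\bar x),A(x-\bar x)\rangle\ge0,$$
and $\psi(x)-\psi(\bar x)\ge c\|A(x-\bar x)\|^2+Q_0(x)$ near $\bar x$. The polyhedron $S=\{x:Ax=A\bar x,\ Q_0(x)\le0\}$ consists of minimizers of $\psi$. For $x$ near $\bar x$ with $\psi(x)-\psi(\bar x)\le1$, Hoffman's bound gives
$$\operatorname{dist}(x,S)\le C\big(\|A(x-\bar x)\|+Q_0(x)\big)\le C(\psi(x)-\psi(\bar x))^{1/2}.$$
Convexity gives $\psi(x)-\psi(\bar x)\le\|\xi\|\operatorname{dist}(x,S)$ for every $\xi\in\partial\psi(x)$. The two inequalities yield exponent $1/2$. ∎

Theorem 5.1 supplies the PLK hypotheses used in [15, Section 3] for the linear convergence of exact and inexact gradient descent on $F_\lambda$.

## 6 Conclusions

For exponents in $[1/2,1)$, the DME function and the potentials $H$ and $H_\lambda$ always have the same PLK exponents. A loss can occur only in passing to them from $F$. For real-valued strongly convex $g$ in dimension at least two, no loss occurs for any $f$ exactly when $\nabla g$ is locally Lipschitz. In that setting, condition (9) gives the exact loss over objectives satisfying the BL inequality.

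Two questions are not settled here. The first is whether the necessity statements hold for merely convex $g$ when $f$ is also required to be convex. The second is the exact criterion for $\beta>\alpha$ without the BL inequality. In that case, under the assumptions of Theorem 4.2, condition (9) is necessary and $(\alpha/\beta)$-Hölder continuity of $\nabla g$ near $\bar x$ is sufficient.
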